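# Last-iterate rates beyond 1/k for Augmented Lagrangian Tracking on definable convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmented Lagrangian Tracking is a distributed algorithm for convex problems with affine equality and nonlinear inequality coupling constraints. Falsone and Prandini proved that its cost error and constraint violation vanish when the problem and its dual are well posed, the local steps are solvable, and the network is fixed and connected with symmetric positive semi-definite weights. In that setting, standard arguments give a last-iterate rate of $o(k^{-1/2})$. We prove that the rate of the unmodified algorithm is $o(1/k)$, for every penalty parameter, whenever the data are also definable in an o-minimal structure. For semialgebraic data it is $O(k^{-1-\epsilon})$ with a problem-dependent $\epsilon>0$. For definable problems with a Hölder error bound of exponent $\gamma\in(0,1)$, we obtain the sharp rate $O(k^{-1/(1-\gamma)})$, which doubles the known exponent. No smoothness, strong convexity or compactness is needed, and the constants depend on the problem and on the run. Without definability, $o(k^{-1/2})$ cannot be improved, even with two agents and two coupling constraints.

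*Keywords:* Distributed optimization; Constraint-coupled optimization; Augmented Lagrangian; Convergence rate; O-minimal structures

## 1. Introduction

Many large-scale systems consist of agents that take their own decisions but draw on common resources. Distributed optimization lets them reach a jointly optimal decision through local computation and messages between neighbors.

This paper concerns the *Constraint-Coupled Problem* (CCP), in which a sum of local costs is minimized under local constraints and a few constraints involving all agents. Augmented Lagrangian Tracking (ALT) was introduced for convex CCPs by Falsone and Prandini (2023). It extends Tracking-ADMM (Falsone, Notarnicola, Notarstefano, & Prandini, 2020) and arises from applying Proximal-Tracking (Falsone & Prandini, 2022) to the dual. Their main result, Theorem 2, states that the primal iterates become feasible and cost-optimal in the limit. They leave the rate of convergence open.

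A first group of rate results concerns running averages. Wu, Wang, and Lu (2021) obtain $O(1/k)$ for a related method. Liu, Wu, Wang, and Lu (2025) obtain $O(1/k)$ for a family containing ALT, assuming compact local sets and Slater's condition.

For the iterates themselves, the known rates are slower. Qiu and Lin (2025) prove $O(k^{-1/2})$ for a linearized scheme with equality couplings. The general theory of splitting methods gives $o(1/k)$ for the *squared* residual, and hence $o(k^{-1/2})$ for cost and violation (Davis & Yin, 2016). Yuan and Xiao (2026) obtain a linear rate for Proximal-Tracking and ALT under strong convexity and calmness assumptions, and show by an example that calmness cannot simply be dropped. Hölder error bounds give intermediate rates (Borwein, Li, & Tam, 2017), but for semialgebraic problems the resulting exponent can be arbitrarily close to $1/2$.

Faster general rates have been obtained by changing the iteration. Anchoring gives a residual of order $O(1/k)$ (Lieder, 2021), and momentum gives $o(1/k)$ (Boţ & Nguyen, 2023), for arbitrary nonexpansive maps.

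Our contribution is to show that ALT needs neither averaging nor acceleration to beat $1/k$ when its data are *definable*. This class includes linear, second-order cone, semidefinite and convex polynomial programs, as well as models with exponentials, logarithms and real powers. Within the setting of Falsone and Prandini (2023), we prove the following for the cost error and constraint violation of the last iterate:

- they are $o(1/k)$ on every definable problem;
- they are $O(k^{-1/(1-\gamma)})$ on every definable problem with an error bound of exponent $\gamma\in(0,1)$, and this exponent is sharp;
- they are $O(k^{-1-\epsilon})$ for some $\epsilon>0$, and hence summable, on every semialgebraic problem;
- without definability, no rate better than $o(k^{-1/2})$ holds, even in fixed dimension.

The three upper bounds come from a theorem on definable firmly nonexpansive maps which, to our knowledge, is also new for centralized methods.

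Section 2 sets up the problem. Section 3 recalls the algorithm, states the results and relates them to earlier work. Section 4 contains examples, including those that prove sharpness, and Section 5 concludes. The proofs are in the Appendix.

**Notation.** We use the Euclidean inner product and norm. The subdifferential of a convex function $\Psi$ is $\partial\Psi$, its conjugate is $\Psi^*$, and $\operatorname{prox}_{c\Psi}=(I+c\,\partial\Psi)^{-1}$. A vector without agent index is the stack of the agents' vectors, and $N\times N$ matrices act blockwise on stacks. The averaging matrix is $J=\frac1N\mathbb 1\mathbb 1^\top$. A map $T$ is *firmly nonexpansive* if $G=I-T$ satisfies
$$\langle z-z',Gz-Gz'\rangle\ge\|Gz-Gz'\|^2\quad\text{for all }z,z'.$$
The letter $C$ denotes constants that may change from line to line.

## 2. Constraint-coupled optimization

Consider $N$ agents with decision variables $x_i\in\mathbb R^{n_i}$, and the problem
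$$\inf_{x_i\in X_i}\ \sum_{i=1}^N f_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^NA_ix_i=b,\quad\sum_{i=1}^Nh_i(x_i)\le0.\tag{$\mathcal P$}$$
It has $p$ equalities, $q$ inequalities and optimal value $f^\star$.

**Assumption 1** (*Convexity*). Each $f_i:\mathbb R^{n_i}\to\mathbb R$ is convex, and each $X_i$ is closed and convex. The components of $h_i$ are closed convex functions with values in $\mathbb R\cup\{+\infty\}$, all finite at some common point of $X_i$. □

Split $b=\sum_ib_i$ and define the convex sets and closed convex functions
$$\Omega_i=\{(x,u):\ x\in X_i,\ u=-(A_ix-b_i,\ h_i(x)+\sigma)\in\mathbb R^{p+q}\text{ for some }\sigma\ge0\},$$
$$\psi_i(y)=\sup_{(x,u)\in\Omega_i}\ \langle y,u\rangle-f_i(x).\tag{1}$$
For $y=(\lambda,\mu)$ with $\mu\ge0$, the value $-\psi_i(y)$ is the usual local dual function. For other $y$, $\psi_i(y)=+\infty$. The dual of $\mathcal P$ thus amounts to minimizing $\sum_i\psi_i$.

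Put $\Psi(y)=\sum_i\psi_i(y_i)$. The solutions of the dual optimality conditions form the set
$$\mathcal K=\{(y,u):\ u\in\partial\Psi(y),\ (I-J)y=0,\ Ju=0\}.$$

**Assumption 2** (*Well-posedness*). The value $f^\star$ is finite, $\inf\sum_i\psi_i=-f^\star$, and $\mathcal K\ne\emptyset$. □

Assumption 2 of Falsone and Prandini (2023) implies this one. It provides strong duality and a dual solution, and its relative interior condition allows the sum rule (Rockafellar, 1970, Theorem 23.8) to be applied at that solution. Our assumption also holds whenever the Lagrangian of $\mathcal P$ has a saddle point.

## 3. Convergence rate of Augmented Lagrangian Tracking

We first describe the network and write ALT as a fixed-point iteration. We then state the rate results and compare them with the literature.

### 3.1. Distributed computation framework

The agents communicate over a fixed undirected graph, with weight matrix $W=(w_{ij})$.

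**Assumption 3** (*Network*). The graph is connected. The matrix $W$ is symmetric, doubly stochastic and positive semi-definite. For $i\neq j$, $w_{ij}>0$ exactly when $i$ and $j$ are neighbors. □

We write $L=I-W$. Its kernel is the range of $J$, and its range is the kernel of $J$.

### 3.2. The algorithm as a fixed-point iteration

**Algorithm 1** (ALT with penalty $c>0$). Agent $i$ picks $y_i^0,u_i^0\in\mathbb R^{p+q}$, sets $t_i^0=u_i^0$, and repeats
$$\hat y_i^k=\sum_jw_{ij}y_j^k,\qquad\hat t_i^k=\sum_jw_{ij}t_j^k,\tag{2a}$$
$$(x_i^{k+1},u_i^{k+1})\in\operatorname*{arg\,min}_{(x,u)\in\Omega_i}\ f_i(x)-\langle\hat y_i^k,u\rangle+\tfrac c2\|\hat t_i^k+u-u_i^k\|^2,\tag{2b}$$
$$t_i^{k+1}=\hat t_i^k+u_i^{k+1}-u_i^k,\qquad y_i^{k+1}=\hat y_i^k-c\,t_i^{k+1}.\tag{2c}$$

This is the algorithm of Falsone and Prandini (2023), with $y_i=(\lambda_i,\mu_i)$ and $t_i=(d_i,g_i)$. Eliminating the slack $\sigma$ from (2b) gives their Steps 10 and 11. As in that paper, we consider runs in which the minimum in (2b) is attained, which is automatic for compact $X_i$. Any minimizer may be chosen.

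The error of the $k$th iterate is
$$e_k=\Big|\sum_if_i(x_i^k)-f^\star\Big|+\Big\|\sum_iA_ix_i^k-b\Big\|+\Big\|\max\Big\{\sum_ih_i(x_i^k),0\Big\}\Big\|.$$
Theorem 2 of Falsone and Prandini (2023) states that $e_k\to0$. To quantify this, define
$$T(a,v)=(Wy,\ v+Ly),\qquad\text{where }y=\operatorname{prox}_{c\Psi}(Wa-Lv).\tag{3}$$

**Theorem 1** (*Fixed-point form*). *Under Assumptions 1–3, for any $c>0$, the map $T$ is firmly nonexpansive and has a fixed point. Let $z^k=(a^k,v^k)$ be its orbit from $z^0=(Wy^0,-Wy^0-cu^0)$. Then Algorithm 1 satisfies*
$$y^{k+1}=\operatorname{prox}_{c\Psi}(Wa^k-Lv^k),\qquad cu^{k+1}=Wa^k-Lv^k-y^{k+1}.\tag{4}$$
*The pairs $(y^k,u^k)$ converge to some $(y^\star,u^\star)\in\mathcal K$, and*
$$e_{k+1}+\|(I-J)y^{k+1}\|+\|Ju^{k+1}\|\le C\|z^k-z^{k+1}\|=o(k^{-1/2}).\tag{5}$$

Theorem 1 is preparatory and uses known arguments. Closely related reformulations appear in Liu et al. (2025) and Yuan and Xiao (2026).

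### 3.3. Main results

An *o-minimal structure* is a family of subsets of the spaces $\mathbb R^d$ with three properties. It contains the semialgebraic sets, it is closed under Boolean operations, products and projections, and its members in $\mathbb R$ are finite unions of points and intervals. Its members are called *definable*, and so are the maps whose graphs belong to it.

The structure is *polynomially bounded* if every definable function of one variable grows at most polynomially at infinity. The semialgebraic sets form such a structure, as do the globally subanalytic sets. There is a larger o-minimal structure that also contains $\exp$ and $\log$ (see van den Dries & Miller, 1996).

**Assumption 4** (*Definability*). The sets $X_i$, and the epigraphs of the $f_i$ and of the components of the $h_i$, are definable in one o-minimal structure. □

The key result does not depend on the particular form (3).

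**Theorem 2** (*Definable orbits*). *Let $T:\mathbb R^d\to\mathbb R^d$ be firmly nonexpansive and definable, with a fixed point. Let $z^{k+1}=Tz^k$ have limit $z^\star$, and put*
$$\delta_k=\|z^k-z^{k+1}\|,\qquad R_k=\|z^k-z^\star\|.$$
*For every $\eta\in(0,1)$ and $\nu>0$ there is $C$ such that, for all large $K$,*
$$\delta_{2K}\le\max\{\eta\,\delta_K,\ CR_K/K,\ K^{-\nu}\}.\tag{6}$$
*Consequently $\delta_k=o(1/k)$. If moreover $R_k=O(\delta_k^\gamma)$ with $\gamma\in(0,1)$, then $\delta_k=O(k^{-1/(1-\gamma)})$ and $R_k=O(k^{-\gamma/(1-\gamma)})$.*

The classical counterpart of (6) is $\delta_{2K}\le R_K/\sqrt K$.

We say that $\mathcal P$ has an *error bound of exponent $\gamma$* at $(y^\star,u^\star)\in\mathcal K$ if
$$\operatorname{dist}((y,u),\mathcal K)\le C\big(\|(I-J)y\|+\|Ju\|\big)^\gamma\tag{7}$$
for all $(y,u)$ near $(y^\star,u^\star)$ with $u\in\partial\Psi(y)$. This property involves neither $W$ nor $c$.

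**Theorem 3** (*Last-iterate rate*). *Under Assumptions 1–4, for any $c>0$, every run of Algorithm 1 satisfies*
$$e_k=o(1/k).$$
*If (7) holds at the limit $(y^\star,u^\star)$ with $\gamma\in(0,1)$, then*
$$e_k=O\big(k^{-1/(1-\gamma)}\big),\qquad\|y^k-y^\star\|+\|u^k-u^\star\|=O\big(k^{-\gamma/(1-\gamma)}\big).$$

For semialgebraic problems, no error bound has to be assumed.

**Corollary 1** (*Summable errors*). *Let Assumptions 1–4 hold with a polynomially bounded structure, for instance with semialgebraic data. For every $c>0$ and every run of Algorithm 1, there is $\epsilon>0$ such that $e_k=O(k^{-1-\epsilon})$. Moreover,*
$$\sum_{k\ge1}e_k<\infty,\qquad\sum_{k\ge0}\|y^{k+1}-y^k\|<\infty.$$

### 3.4. Connections with existing results

The closest earlier result is that of Borwein et al. (2017). For averaged maps with an error bound of exponent $\gamma$, it gives $R_k=O(k^{-\gamma/(2(1-\gamma))})$, and hence $\delta_k=O(k^{-1/(2(1-\gamma))})$. Theorem 2 doubles both exponents for definable firmly nonexpansive maps. It applies equally to the proximal point method for a definable maximal monotone operator, and to Douglas–Rachford splitting for definable closed proper convex functions, whenever a fixed point exists.

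Definability is a familiar source of rates for *descent* methods, through the Kurdyka–Łojasiewicz inequality (Kurdyka, 1998; Attouch & Bolte, 2009). That approach reaches splitting methods when one term is smooth and the step is restricted (Li & Pong, 2016). It does not directly apply to ALT, whose state can rotate around a saddle point. From Kurdyka's proof we borrow the idea of following a definable curve of nearly extremal objects.

Our rates are asymptotic statements about a fixed problem. For a prescribed horizon $k$, a planar rotation tuned to $k$ gives a residual of order $k^{-1/2}$ (Gu & Yang, 2020). The constants in Theorem 2 therefore cannot depend on the initial distance alone.

## 4. Examples

We give two artificial examples that delimit Theorem 3, and then an application.

### 4.1. Artificial examples

**Proposition 1** (*Sharp exponents*). *Let $\gamma\in(0,1)$, $X_i=\mathbb R$ and $f_i(x)=|x|^{1+\gamma}/(1+\gamma)$, with the single constraint $\sum_ix_i=0$ and $b_i=0$. Then Assumptions 1, 2 and 4 and the bound (7) hold. For any $W$ as in Assumption 3 and any $c>0$, the run from $y_i^0=1$, $u_i^0=0$ has $e_k$ of exact order $k^{-1/(1-\gamma)}$ and $\|y^k-y^\star\|$ of exact order $k^{-\gamma/(1-\gamma)}$.*

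This problem is semialgebraic for rational $\gamma$. Hence no single $\epsilon>0$ works in Corollary 1 for all semialgebraic problems.

**Proposition 2** (*Definability cannot be dropped*). *Let $c>0$, and let $\omega_k>0$ tend to zero. There are a problem and a network satisfying Assumptions 1–3, with $N=2$, $n_i=3$, $p=2$ and $q=0$, and a run of Algorithm 1 such that*
$$\limsup_{k\to\infty}\ \frac{\sqrt k}{\omega_k}\Big\|\sum_iA_ix_i^k-b\Big\|=\infty.$$

Davis and Yin (2016) show a comparable slowness for Douglas–Rachford splitting, using rotations in infinitely many orthogonal planes. Our construction nests infinitely many rotations in one plane.

### 4.2. Realistic example

Take the vehicle charging model of Falsone and Prandini (2023), in which each charging profile lies in a polytope. Add any convex polynomial wear cost, and a shared quadratic limit on losses. If some schedule satisfies the shared limits strictly, the Lagrangian has a saddle point and Corollary 1 applies.

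The excess over the shared limits, summed over *all* iterations, is then finite. This requires neither a unique schedule, nor unique prices, nor strict complementarity. With exponential wear costs, Theorem 3 gives $e_k=o(1/k)$.

## 5. Conclusions

Under the convexity, well-posedness and network assumptions of its original analysis, the last iterate of ALT has error $o(1/k)$ on definable problems and $O(k^{-1-\epsilon})$ on semialgebraic ones. On general convex problems, $o(k^{-1/2})$ is the best possible rate. Our proof gives no explicit constants, and their dependence on the network and on the degree of the data remains open.

## Appendix. Proofs

The idea behind Theorem 2 is as follows. An orbit that moves much faster than $R_K/K$ must circle while dissipating little, and firm nonexpansiveness forces the period to be long. Definability turns a sequence of such circles into a continuous family with growing period. Monotonicity, however, prevents the period from changing without dissipation.

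Lemmas 1–3 make the last two steps precise. The proofs of the stated results follow in order.

### Auxiliary results

We use the following standard facts (van den Dries & Miller, 1996).

- **(F1)** Sets described by first-order formulas in definable data are definable. This covers suprema, subdifferentials and proximal maps. By Carathéodory's theorem, it also covers convex hulls.
- **(F2)** A definable family of nonempty sets has a definable selection. Every point in the closure of a definable set is the limit of a definable curve in that set.
- **(F3)** The domain of a definable function of one variable splits into finitely many points and open intervals, on each of which the function is $C^1$ and monotone. In a definable family, the number of pieces is bounded. Hence, on any interval, the total variation of a member is at most $C$ times the supremum of its absolute value there, with $C$ uniform in the family.
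- **(F4)** In a polynomially bounded structure, let $\phi_1,\phi_2$ be continuous definable functions on a compact set, with $\phi_1=0$ wherever $\phi_2=0$. Then $|\phi_1|\le C|\phi_2|^\gamma$ for some $\gamma\in(0,1)$.

In this subsection $G:\mathbb R^d\to\mathbb R^d$ is monotone and definable, with $G0=0$.

A *probe* consists of a random vector $\zeta\in\mathbb R^d$ and two random variables $\chi_1,\chi_2\in[-1,1]$ with zero mean, all on one finite probability space. With $\chi_0=1$, its *moments* are
$$Z_j=\mathbb E[\chi_j\zeta],\quad\Gamma_j=\mathbb E[\chi_jG\zeta]\quad(j=0,1,2),\qquad D=\mathbb E\langle\zeta-Z_0,G\zeta-\Gamma_0\rangle.$$
If $\bar\zeta$ is an independent copy of $\zeta$, then
$$D=\tfrac12\mathbb E\langle\zeta-\bar\zeta,G\zeta-G\bar\zeta\rangle\ge0.\tag{8}$$
The set of all moment tuples is definable. Indeed, take the convex hull of
$$\{(z,Gz,s_1z,s_1Gz,s_2z,s_2Gz,\langle z,Gz\rangle,s_1,s_2):\ z\in\mathbb R^d,\ |s_1|,|s_2|\le1\}.$$
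The moment tuples are a polynomial image of the slice of this hull on which the last two coordinates vanish.

A *scale* is a tuple $(n,R,\delta,\varepsilon)$ of positive reals with $n\ge1$ and $\varepsilon\le1$. We write $\rho=n\delta/R$. The *profile* $\pi$ of a probe at this scale consists of the six vectors
$$\tilde Z_0=\frac{Z_0}R,\qquad\tilde Z_j=\frac{Z_j}{n\delta}\ \ (j=1,2),\qquad\tilde\Gamma_j=\frac{\Gamma_j}\delta\ \ (j=0,1,2).$$
The probe is *admissible* if all six have norm at most $1$.

Fix $\kappa\in(0,1)$ and set
$$Q=\langle\tilde Z_1,\tilde\Gamma_2\rangle-\kappa\big(\|\tilde Z_1\|^2+\|\tilde\Gamma_1\|^2\big),\qquad\Lambda=1+\frac D{n\delta^2\rho\,\varepsilon^2},$$
$$B(n,R,\delta,\varepsilon)=\sup\{Q/\Lambda:\ \text{admissible probes}\}.$$
The zero probe is admissible, so $0\le B\le1$. By (F1) and (F2), $B$ is definable, and we can select, definably in the scale, the moments of an admissible probe with $Q/\Lambda\ge B/2$. We call it the *selected probe*.

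**Lemma 1.** *Take two probes at two scales, the second marked by primes. Suppose that $n'/n$ and $\delta'/\delta$ lie in $[\frac12,2]$. Then, with an absolute constant $C$,*
$$\Big|\log\frac{n'}n\Big|\,|\langle\tilde Z_1,\tilde\Gamma_2\rangle|\le C\big(\|\tilde Z_1\|+\|\tilde\Gamma_1\|\big)\|\pi-\pi'\|+C\,\frac{D+D'+\|Z_0-Z_0'\|\,\|\Gamma_0-\Gamma_0'\|}{n\delta^2}.\tag{9}$$

**Proof.** Realize the two probes independently. By monotonicity,
$$\mathbb E\big[(1\pm\chi_1\chi_2')\langle\zeta-\zeta',G\zeta-G\zeta'\rangle\big]\ge0.$$
Expanding, and using $\mathbb E\chi_1=\mathbb E\chi_2'=0$, we get
$$|\langle Z_1,\Gamma_2'\rangle+\langle\Gamma_1,Z_2'\rangle|\le D+D'+\langle Z_0-Z_0',\Gamma_0-\Gamma_0'\rangle.$$
Let $t=n'/n$. Apply this inequality to the two probes, and then to two copies of the first:
$$|\langle\tilde Z_1,\tilde\Gamma_2'\rangle+t\langle\tilde\Gamma_1,\tilde Z_2'\rangle|\le\frac{D+D'+\|Z_0-Z_0'\|\,\|\Gamma_0-\Gamma_0'\|}{n\delta\delta'},$$
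$$|\langle\tilde Z_1,\tilde\Gamma_2\rangle+\langle\tilde\Gamma_1,\tilde Z_2\rangle|\le\frac{2D}{n\delta^2}.$$
Removing the primes in the first left-hand side changes it by at most $2(\|\tilde Z_1\|+\|\tilde\Gamma_1\|)\|\pi-\pi'\|$. Subtracting $t$ times the second expression then leaves $(1-t)\langle\tilde Z_1,\tilde\Gamma_2\rangle$. Finally, $|1-t|\ge\frac12|\log t|$ on $[\frac12,2]$. □

**Lemma 2.** *Fix $\bar\rho,\bar\nu>0$. Among the scales with $n^{-\bar\nu}\le\delta\le R\le1$ and $\rho\le\bar\rho$, we have $B\to0$ uniformly as $(1/n,\varepsilon)\to(0,0)$.*

**Proof.** Suppose not. Apply (F2) in the bounded coordinates $(1/n,R,\delta,\varepsilon)$. This gives $\beta>0$ and a definable curve of such scales along which $B>\beta$, $n\to\infty$ and $\varepsilon\to0$.

By (F3) we may use $n\in(n_0,\infty)$ as the parameter. We may also assume that $\varepsilon$ is decreasing, and that $R$, $\delta$ and the selected profile $\pi$ are $C^1$.

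Let dots denote derivatives in $n$. The functions $n\dot R/R$ and $n\dot\delta/\delta$, and the coordinates of $n\dot\pi$, are definable, so they have limits in $[-\infty,\infty]$. By l'Hôpital's rule, these equal the limits of $\log R/\log n$, $\log\delta/\log n$ and $\pi/\log n$, respectively. The first two lie in $[-\bar\nu,0]$, and $\pi$ is bounded. Hence
$$n\dot R/R=O(1),\qquad n\dot\delta/\delta=O(1),\qquad n\dot\pi\to0.$$

Put $\tau=\varepsilon\rho$, which tends to zero, and compare the selected probes at $n$ and $n'=ne^\tau$. Integration shows that $R'/R$ and $\delta'/\delta$ are $1+O(\tau)$, and that $\|\pi-\pi'\|=o(\tau)$. Therefore
$$\frac{\|Z_0-Z_0'\|\,\|\Gamma_0-\Gamma_0'\|}{n\delta^2}=O(\tau^2/\rho)=O(\tau\varepsilon).$$

Along the curve $Q/\Lambda\ge\beta/2$, which gives $\langle\tilde Z_1,\tilde\Gamma_2\rangle\ge\beta/2$ and $\Lambda\le2/\beta$. Since $\varepsilon'\le\varepsilon$, we obtain
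$$\frac{D+D'}{n\delta^2}=O(\rho\varepsilon^2)=O(\tau\varepsilon).$$
Now (9) yields $\tau\beta/2\le o(\tau)$, a contradiction. □

**Lemma 3.** *There is $C$, depending only on $G$ and $\kappa$, with the following property. Fix $R,\delta,\varepsilon$ and integers $0\le j_0<j_1$. Write $B(n)=B(n,R,\delta,\varepsilon)$, and let $\beta$ be the supremum of $B$ on $[2^{j_0},2^{j_1}]$. Then*
$$\sum_{j=j_0}^{j_1-1}B(2^j)\le C\big(\sqrt\beta+\varepsilon+\varepsilon^2\,2^{j_1}\delta/R\big).$$

**Proof.** On $I_j=[2^j,2^{j+1}]$, let $V_j$ be the total variation of the selected profile and $B_j$ the infimum of $B$. Put $\rho_j=2^j\delta/R$. By (F3), uniformly in $R,\delta,\varepsilon$,
$$\sum_jV_j\le C,\qquad\sum_{j=j_0}^{j_1-1}\big(B(2^j)-B_j\big)\le C\beta.\tag{10}$$

Split $I_j$ into $\ell=1+\lfloor V_j/(\varepsilon\rho_j)\rfloor$ intervals of equal logarithmic length. At the endpoints of one of them, the selected profiles differ by at most $V_j/\ell$. Name these endpoints $n$ and $n'$ in such a way that $\Lambda\ge\Lambda'$. Then
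$$\frac{D+D'}{n\delta^2}\le10\Lambda\rho_j\varepsilon^2,\qquad\frac{\|Z_0-Z_0'\|\,\|\Gamma_0-\Gamma_0'\|}{n\delta^2}\le\frac{V_j^2}{\ell^2\rho_j}.$$
Since $|\log(n'/n)|=(\log2)/\ell$, inequality (9) gives
$$\langle\tilde Z_1,\tilde\Gamma_2\rangle\le C\Big[\big(\|\tilde Z_1\|+\|\tilde\Gamma_1\|\big)V_j+\Lambda\ell\rho_j\varepsilon^2+\frac{V_j^2}{\ell\rho_j}\Big].$$

By the choice of $\ell$, we have $\ell\rho_j\varepsilon^2\le\rho_j\varepsilon^2+\varepsilon V_j$ and $V_j^2/(\ell\rho_j)\le\varepsilon V_j$. By Young's inequality, the first term on the right is at most $\kappa(\|\tilde Z_1\|^2+\|\tilde\Gamma_1\|^2)+CV_j^2$. Hence
$$B_j\le2Q/\Lambda\le C\big(V_j^2+\varepsilon V_j+\varepsilon^2\rho_j\big).$$

We also have $B_j\le\beta$, and $\min\{\beta,s+s'\}\le\sqrt{\beta s}+s'$ for $s,s'\ge0$. Thus
$$B_j\le C\big(\sqrt\beta\,V_j+\varepsilon V_j+\varepsilon^2\rho_j\big).$$
Summing over $j$, and using (10) and $\beta\le1$, proves the claim. □

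We finally recall some standard properties of an orbit of a firmly nonexpansive map on $\mathbb R^d$ with a fixed point (Bauschke & Combettes, 2017, Chapter 5). The orbit converges to a fixed point, and its distance to each fixed point is nonincreasing. The steps $\delta_k$ are nonincreasing and square summable, so $\delta_k=o(k^{-1/2})$. Also $\delta_k\le R_k$.

### Proof of Theorem 1 (Fixed-point form)

The part of the objective in (2b) that depends on $u$ is smooth. Its gradient at the minimizer is $-\hat y_i^k+ct_i^{k+1}=-y_i^{k+1}$. Since $\Omega_i$ is convex, the minimizer also minimizes $f_i(x)-\langle y_i^{k+1},u\rangle$ over $\Omega_i$. Writing $F^k=\sum_if_i(x_i^k)$, we get from (1)
$$u^k\in\partial\Psi(y^k),\qquad F^k=\langle y^k,u^k\rangle-\Psi(y^k)\qquad(k\ge1).\tag{11}$$

Define $a^k=Wy^k$, $v^0=-Wy^0-cu^0$ and $v^{k+1}=v^k+Ly^{k+1}$. We claim that
$$Lv^k=-LWy^k-c(u^k-Wt^k).$$
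This holds at $k=0$ because $t^0=u^0$. By (2c), from $k$ to $k+1$ the right-hand side increases by
$$-LW(y^{k+1}-y^k)-cLt^{k+1}=L^2y^{k+1},$$
and so does the left-hand side. This proves the claim, and therefore
$$y^{k+1}+cu^{k+1}=Wy^k+c(u^k-Wt^k)=Wa^k-Lv^k.$$
Together with (11), this proves (4) and $z^{k+1}=Tz^k$.

Let $\Delta$ denote differences between two evaluations of (3). Proximal maps are firmly nonexpansive, so
$$\begin{aligned}\langle\Delta(Tz),\Delta z-\Delta(Tz)\rangle&=\langle\Delta y,W\Delta a-L\Delta v\rangle-\|W\Delta y\|^2-\|L\Delta y\|^2\\&\ge\langle\Delta y,(I-W^2-L^2)\Delta y\rangle=2\langle\Delta y,WL\Delta y\rangle\ge0.\end{aligned}$$
Thus $T$ is firmly nonexpansive. By (3), its fixed points are
$$\operatorname{Fix}T=\{(y,v):\ (y,-Lv/c)\in\mathcal K\}.\tag{12}$$
This set is nonempty, because $\mathcal K\neq\emptyset$ and the range of $L$ is $\ker J$. Hence $z^k$ converges to a fixed point, and by (4), $(y^k,u^k)$ converges to some $(y^\star,u^\star)\in\mathcal K$.

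We have $Ly^{k+1}=v^{k+1}-v^k$ and $cJu^{k+1}=J(a^k-a^{k+1})$. These identities bound the last two terms on the left of (5). The constraint violations are at most $C\|Ju^{k+1}\|$, since the slacks are nonnegative.

For the cost, note that $\Psi(y^\star)=-f^\star$ and $\langle u^\star,y^\star\rangle=0$. Definition (1) at $y^\star$ gives the lower bound below. Relation (11) and the subgradient inequality for $u^\star$ give the upper bound:
$$\langle y^\star,Ju^k\rangle\le F^k-f^\star\le\langle y^k,u^k-u^\star\rangle=\langle Jy^k,Ju^k\rangle+\langle(I-J)y^k,u^k-u^\star\rangle.$$
Since $(y^k,u^k)$ is bounded, (5) follows. □

### Proof of Theorem 2 (Definable orbits)

Translate so that $z^\star=0$. Put $G=I-T$ and $g^k=Gz^k=z^k-z^{k+1}$.

Suppose that (6) fails for some $\eta$ and $\nu$. Then there is a sequence of integers $K\to\infty$ along which, with $\delta=\delta_K$ and $R=R_K$,
$$\delta_{2K}>\eta\delta,\qquad K^{-\nu}<\delta\le R\le1,\qquad\varepsilon^2:=\frac R{K\delta}\to0.\tag{13}$$
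Limits in Steps 1–4 are taken along this sequence. We use the auxiliary results with $\kappa=\eta^2/24$.

*Step 1: dissipation.* Let $m_{k,l}=\langle z^k-z^{k+l},g^k-g^{k+l}\rangle$. Firm nonexpansiveness gives
$$\|g^k-g^{k+l}\|^2\le m_{k,l}\le2m_{k,l}-\|g^k-g^{k+l}\|^2=\|z^k-z^{k+l}\|^2-\|z^{k+1}-z^{k+l+1}\|^2.$$
Summing over $k\ge K$, and using $\|z^K-z^{K+l}\|\le l\delta$, we obtain
$$\sum_{k\ge K}\|g^k-g^{k+l}\|^2\le\sum_{k\ge K}m_{k,l}\le l^2\delta^2.\tag{14}$$

*Step 2: splitting the velocity into time scales.* For a sequence $w=(w^k)_{k\ge K}$, define
$$|w|_K^2=\frac1K\sum_{k=K}^{2K-1}\|w^k\|^2,\qquad(Sw)^k=w^{k+1},\qquad M_n=\frac1n\sum_{j=0}^{n-1}S^j.$$
Note that $M_{2n}=\frac12(I+S^n)M_n$.

If $\sup_k\|w^k\|\le2$, then $|S^jw|_K^2=|w|_K^2+O(j/K)$, with an absolute constant. By convexity, averaging over shifts of at most $n$ steps therefore increases $|w|_K^2$ by at most $O(n/K)$. The parallelogram law gives the Haar-type identity
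$$|w|_K^2-\big|\tfrac12(I+S^n)w\big|_K^2=\tfrac14|(I-S^n)w|_K^2+O(n/K).\tag{15}$$

Let $\xi^k=g^k/\delta$ and $H_n=(I-S^n)M_n\xi$. Then $\|\xi^k\|\le1$ and $\|H_n^k\|\le2$, and $|\xi|_K\ge\eta$ by (13). Moreover,
$$(I-S^n)z=n\delta\,M_n\xi.\tag{16}$$

Let $n_1$ be the power of two with $4/\eta\le n_1\delta/R<8/\eta$. Then $n_1/K<8\varepsilon^2/\eta\to0$. By (16), every term of $M_{n_1}\xi$ has norm at most $2R/(n_1\delta)\le\eta/2$. The same then holds for $M_{n_1}^2\xi$.

From now on, sums over $n$ run over the powers of two with $1\le n<n_1$. Error terms $O(n/K)$ thus add up to $o(1)$.

Applying (15) to $w=M_n\xi$ and telescoping gives
$$\sum_n|H_n|_K^2\le4+o(1).\tag{17}$$
Applying it to $w=M_n^2\xi$ and to $w=\frac12(I+S^n)M_n^2\xi$, and adding, gives
$$|M_n^2\xi|_K^2-|M_{2n}^2\xi|_K^2\le\tfrac12|M_nH_n|_K^2+O(n/K).$$
The left-hand sides telescope to at least $\frac34\eta^2$. Hence, for large $K$,
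$$\sum_n|M_nH_n|_K^2\ge\eta^2.\tag{18}$$

*Step 3: probes on the orbit.* Fix $n$ and $k\ge K$. Let $i$ be uniform on $\{0,\dots,3n-1\}$, and let $\zeta=z^{k+i}$. Let $\chi_1$ and $\chi_2$ be the coefficients of $S^i$ in the polynomials
$$\tfrac n2(I-S^n)^2M_n\qquad\text{and}\qquad n(I-S^n)M_n^2,$$
respectively. Both polynomials have degree less than $3n$, and their coefficients lie in $[-1,1]$ and sum to zero. So this is a probe.

By (16), its profile at the scale $(n,R,\delta,\varepsilon)$ satisfies
$$\tilde Z_1=\tfrac16(M_nH_n)^k,\quad\tilde\Gamma_1=\tfrac16((I-S^n)H_n)^k,\quad\tilde Z_2=\tfrac13(M_n^3\xi)^k,\quad\tilde\Gamma_2=\tfrac13(M_nH_n)^k.$$
Also $\|Z_0\|\le R$ and $\|\Gamma_0\|\le\delta$. The probe is therefore admissible, and $Q\le B(n)\Lambda$.

We average this inequality over $k=K,\dots,2K-1$. By (8) and (14), the average of $D$ is at most $9n^2\delta^2/(2K)$. Since $n\delta^2\rho\varepsilon^2=n^2\delta^2/K$, the average of $\Lambda$ is at most $6$. Furthermore,
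$$|M_nH_n|_K^2+|(I-S^n)H_n|_K^2\le5|H_n|_K^2+O(n/K).$$
It follows that
$$|M_nH_n|_K^2\le3\kappa|H_n|_K^2+108\,B(n)+O(n/K).\tag{19}$$

*Step 4: summing over scales.* Since $M_nH_n=M_n^2(I-S^n)\xi$, convexity and (14) give $|M_nH_n|_K^2\le n^2/K$. The scales $n<K^{1/3}$ therefore contribute $O(K^{-1/3})$ to (18).

For real $n\in[K^{1/3},n_1]$, relation (13) gives $n^{-3\nu}\le\delta\le R\le1$, and we have $\rho\le8/\eta$. By Lemma 2, the supremum of $B(n)$ over this range tends to zero. By Lemma 3,
$$\sum_{n\ge K^{1/3}}B(n)\to0,$$
where an empty sum is zero.

Combining these two estimates with (17)–(19), we get
$$\eta^2\le12\kappa+o(1)=\eta^2/2+o(1).$$
This contradiction proves (6).

*Step 5: rates.* Take $\eta=\frac14$ and $\nu=2$, and put $s_K=K\delta_K$. For large $K$, (6) gives
$$s_{2K}\le\max\{s_K/2,\ 2CR_K,\ 2/K\}.$$
Since $R_K\to0$, we have $s_{2^j}\to0$. As $\delta_k$ is nonincreasing, $\delta_k=o(1/k)$.

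If $R_k=O(\delta_k^\gamma)$, take $\nu=1/(1-\gamma)$ and $\eta=2^{-\nu-1}$, and put $s_K=K^\nu\delta_K$. Since $\nu-1=\nu\gamma$, (6) gives
$$s_{2K}\le\max\{s_K/2,\ Cs_K^\gamma,\ 2^\nu\}.$$
Because $\gamma<1$, the sequence $s_{2^j}$ is bounded. Thus $\delta_k=O(k^{-\nu})$ and $R_k=O(k^{-\nu\gamma})$. □

### Proof of Theorem 3 (Last-iterate rate)

By (F1), the function $\Psi$ and the map (3) are definable. Theorem 2 and (5) give $e_k=o(1/k)$.

Now assume (7), and let $(y^\circ,u^\circ)$ be a point of the closed set $\mathcal K$ nearest to $(y^{k+1},u^{k+1})$. By (5) and (7), the distance between these two points is $O(\delta_k^\gamma)$.

Choose $v^\circ$ with $Lv^\circ=-cu^\circ$ and $Jv^\circ=Jv^k$. By (12), $z^\circ=(y^\circ,v^\circ)$ is a fixed point. From (3) and (4),
$$a^k-y^\circ=(a^k-a^{k+1})+W(y^{k+1}-y^\circ),$$
$$L(v^k-v^\circ)=W(a^k-y^\circ)-(y^{k+1}-y^\circ)-c(u^{k+1}-u^\circ).$$
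Since $L$ is invertible on $\ker J$, we get $\|z^k-z^\circ\|=O(\delta_k^\gamma)$.

The distance to $z^\circ$ does not increase along the orbit, so $R_k\le2\|z^k-z^\circ\|=O(\delta_k^\gamma)$. The last part of Theorem 2 now applies. The bound on $e_k$ follows from (5). The bound on $(y^k,u^k)$ follows because (4) is Lipschitz in $z^k$. □

### Proof of Corollary 1 (Summable errors)

Intersect the graph of $\partial\Psi$ with a closed ball around $(y^\star,u^\star)$. On this compact definable set, the functions $\operatorname{dist}((y,u),\mathcal K)$ and $\|(I-J)y\|+\|Ju\|$ are continuous and definable, and they have the same zeros. By (F4), the bound (7) holds for some $\gamma\in(0,1)$.

By the previous proof, $e_k$ and $\delta_k$ are $O(k^{-1-\epsilon})$ with $\epsilon=\gamma/(1-\gamma)$. Finally, (4) gives $\|y^{k+2}-y^{k+1}\|\le C\delta_k$. □

### Proof of Proposition 1 (Sharp exponents)

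Put $s=1/\gamma$. Then $\psi_i(y)=|y|^{s+1}/(s+1)$, $f^\star=0$ and $\mathcal K=\{(0,0)\}$. Real powers are definable, so Assumptions 1, 2 and 4 hold.

The gradient of $\Psi$ is locally Lipschitz. Near the origin, $u=\nabla\Psi(y)$ therefore satisfies
$$\|Jy\|^s\le C\big(\|Ju\|+\|(I-J)y\|\big),\qquad\|u\|\le C\|y\|.$$
These two bounds imply (7).

In the given run all agents have the same iterates, and $t_i^k=u_i^k$. Their common multiplier $\lambda_k>0$ satisfies $\lambda_{k+1}+c\lambda_{k+1}^s=\lambda_k$. Hence $\lambda_k\downarrow0$ and
$$\lambda_{k+1}^{1-s}-\lambda_k^{1-s}\to c(s-1).$$
So $\lambda_k$ has exact order $k^{-1/(s-1)}=k^{-\gamma/(1-\gamma)}$. The violation is $N\lambda_k^s$, and the cost error is $O(\lambda_k^{s+1})$. □

### Proof of Proposition 2 (Definability cannot be dropped)

Multiplying the costs, the multipliers and the penalty by a common factor leaves the primal iterates unchanged. We may therefore take $c=1$.

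*A saddle function.* Let $\phi(\alpha)=\max\{-1,\min\{\alpha,1\}\}$, and put
$$\Phi_0(\alpha,\beta)=\alpha\beta+\big[(|\alpha|-1)_+-(|\beta|-1)_+-\phi(\alpha)\phi(\beta)\big].$$
As a function of $\alpha$, the bracket has successive slopes $-1,-\phi(\beta),1$. As a function of $\beta$, it has slopes $1,-\phi(\alpha),-1$. It is thus convex in $\alpha$, concave in $\beta$, and $1$-Lipschitz in each variable. Moreover, $\Phi_0$ vanishes on $[-1,1]^2$.

Set $r_0=1$. Recursively choose $\theta_j\in(0,\frac1{100}]$, strictly decreasing to zero, such that
$$\omega_k\le r_{j-1}/j\quad\text{for all }k\ge1/(9\theta_j^2),\tag{20}$$
and put $r_j=\theta_jr_{j-1}$. Define the finite convex–concave function
$$\Phi(\alpha,\beta)=\sum_{j\ge1}(\theta_j-\theta_{j+1})\,r_j^2\,\Phi_0(\alpha/r_j,\beta/r_j).$$
On the open disc of radius $r_{j-1}$, the terms with index below $j$ vanish. On that disc, $\Phi-\theta_j\alpha\beta$ is therefore Lipschitz in each variable with constant $\theta_jr_j=\theta_j^2r_{j-1}$.

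*The problem.* Let
$$F(s,\beta)=\sup_\alpha\{s\alpha-\Phi(\alpha,\beta)\}.$$
This function is closed and convex. Since $\Phi(0,\beta)\le0\le\Phi(\alpha,0)$, we have $F\ge0=F(0)$.

Put $\Pi=\operatorname{diag}(1,-1)$. Agent $i$ has variable $x_i=(\xi_i,\tau_i)\in\mathbb R^2\times\mathbb R$, cost $\tau_i$, and coupling data $A_ix_i=-\xi_i$, $b_i=0$. The sets $X_1$ and $X_2$ are the epigraphs of $F$ and $F\circ\Pi$. Take $W=J$.

Then $\psi_1=F^*$, $\psi_2=F^*\circ\Pi$, $f^\star=0$ and $(0,0)\in\mathcal K$. Assumptions 1–3 hold, and (2b) has a unique solution.

*The run.* Start from $y_i^0=(1,0)$ and $u_i^0=0$. By symmetry,
$$a^k=((\alpha_k,0),(\alpha_k,0)),\qquad-Lv^k=((0,\beta_k),(0,-\beta_k)),$$
and $Jv^k$ is constant. On states of this form, $T$ induces a firmly nonexpansive map $w^k\mapsto w^{k+1}$ of the plane, where $w^k=(\alpha_k,\beta_k)$. This map fixes $0$, and $w^0=(1,0)$. By (4),
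$$u_1^{k+1}=(\alpha_k-\alpha_{k+1},\ \beta_{k+1}),\qquad y_1^{k+1}=(\alpha_{k+1},\ \beta_k-\beta_{k+1})\in\partial F(u_1^{k+1}).$$
Since $u_2^{k+1}=\Pi u_1^{k+1}$, the violation at iteration $k+1$ is $2|\alpha_k-\alpha_{k+1}|$.

By partial conjugacy (Rockafellar, 1970, Theorem 37.5), $(\alpha,s')\in\partial F(s,\beta)$ means that $s\in\partial_\alpha\Phi(\alpha,\beta)$ and $s'\in\partial_\beta(-\Phi)(\alpha,\beta)$. Fix $j$, and write $\theta=\theta_j$ and $r=r_{j-1}$. Every step of the planar map with $\|w^{k+1}\|<r$ then satisfies
$$w^k-w^{k+1}=\theta(\beta_{k+1},-\alpha_{k+1})+d^k,\qquad\|d^k\|_\infty\le\theta^2r.\tag{21}$$

By (21), no point of norm $r/2$ is fixed. The fixed set is convex and contains $0$, and $r_{j-1}\to0$. Hence $0$ is the only fixed point, and $\|w^k\|\downarrow0$.

Relation (21) also gives $\|w^k\|\le\|w^{k+1}\|+2\theta^2r$. With $\ell=\lfloor1/(8\theta^2)\rfloor$, the orbit therefore spends at least $2\ell$ consecutive iterations in the annulus $r/2\le\|w\|<r$.

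Suppose that $|\beta_k|<r/4$ during the last $\ell$ of these iterations. Then $|\alpha_k|>0.4r$ there, and by (21) the sign of $\alpha_k$ is constant. Again by (21), $\beta_k$ moves in one direction by at least $\theta r/3$ per step. Its total displacement is at least $(\ell-1)\theta r/3>r/2$, a contradiction.

So some $k\ge\ell\ge1/(9\theta^2)$ has $\|w^k\|<r$ and $|\beta_k|\ge r/4$. For this $k$, (21) gives $|\alpha_{k-1}-\alpha_k|\ge\theta r/5$. By (20),
$$\frac{\sqrt k}{\omega_k}\Big\|\sum_iA_ix_i^k-b\Big\|\ge\frac1{3\theta}\cdot\frac jr\cdot\frac{2\theta r}5=\frac{2j}{15}.$$
Letting $j\to\infty$ completes the proof. □
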